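# Which Features are Best When the Horizon is Unknown?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successor features handle a new reward function zero-shot by projecting it onto $d$ base features. Under strong behavior cloning regularization, Ollivier showed that the best base features are the top eigenfunctions of an *advantage kernel*. This kernel depends on the discount factor $\gamma$, which belongs to the downstream task as much as the reward does. We ask what is lost when the features must be chosen before $\gamma$ is known.

Suppose the horizon $(1+\gamma)/(1-\gamma)$ can be anywhere between $1$ and $H$. Features tuned to a single horizon can lose a power of $H$. We prove that, in every finite ergodic environment, one choice of $d$ features (randomized if $d<\ln H$) is within a factor $\big(\frac{2}{2+\pi}+o(1)\big)\ln H$ of the optimum at all horizons simultaneously. The constant $2/(2+\pi)$ is sharp. We also determine the unavoidable loss in each individual environment, up to an absolute constant, from the eigenvalues of the advantage kernels alone.

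In mazes, the optimal features are band-pass: they select the modes whose autocorrelation time matches the horizon. On a large torus with any fixed $\gamma<1$, Laplacian eigenfunctions do worse than random features, although they are optimal for $\gamma=1$.

## 1 Introduction and Related Work

Successor features (SFs) [BDM+17, BBQ+19] summarize a reward by its coordinates on a few base features, and use this summary to select a policy. Their performance depends strongly on the base features [TRO23]. Ollivier [Oll25a] found the optimal ones for several uninformative reward models, when policies are strongly regularized towards a reference policy. A companion paper [Oll25b] optimizes the zero-shot loss directly, and [TMP+26] studies and learns the top singular functions of the delayed part of the advantage. All these results are for one discount factor, fixed in advance.

A general-purpose agent may have to serve both short-term and long-term objectives. Value functions and successor representations can be learned for many discount factors at once [MH18, FGB+19, SDM+20]. Value functions at different discount factors are related by resolvent expansions [TRMV21], and there is empirical evidence that features trained at short horizons help at long ones [CIP26]. None of this says whether one set of base features can compete with the best features for every horizon. The formulas of [Oll25a] give reason for doubt, since they select high frequencies at $\gamma=0$ and low frequencies at $\gamma=1$. To our knowledge, the question has not been studied.

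**Overview of results.** Call $\tau=(1+\gamma)/(1-\gamma)$ the *horizon*. The *efficiency* of $d$ features at horizon $\tau$ is their expected improvement over the reference policy, divided by that of the best $d$ features for $\tau$. The *price* of not knowing $\tau\in[1,H]$ is the inverse of the best efficiency that can be guaranteed on this whole range.

- Features that are optimal at $\tau$ have efficiency at least $\min(\tau/\tau',\tau'/\tau)^2$ at $\tau'$. This is sharp, and requires no gap between eigenvalues (Theorem 2).
- In mazes, we diagonalize the advantage kernel for every $\gamma$ (Theorem 3). Even a plain torus has a price of order $\ln H$ (Corollary 4).
- Our main result is that, for every $d$, the largest price over all environments is
$$\frac{2}{2+\pi}\ln H+O(\ln\ln H)$$
(Theorem 5). The upper bound is obtained by drawing the training horizon at random. For $d\ge\ln H$, non-random features attain the same leading term (Proposition 6).
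- Each environment has a short list of *characteristic horizons*, computed from eigenvalues. Dividing the $d$ features among these horizons is optimal up to an absolute constant (Theorem 8).

**Comparison with worst-case PCA.** Finding one subspace that suits several positive semidefinite matrices is known as fair or worst-case PCA [TSS+19, FRBP26]. We use the convex relaxation and the rank reduction theorem of [TSS+19]. These general results do not tell us the value of the relaxation for advantage kernels. We obtain it from the power spectrum of the optimal features along a trajectory, which limits how fast their performance can decay as $\gamma$ changes.

**Limitations and perspectives.** We inherit the setting of [Oll25a]: performance is measured at first order in the inverse temperature, for reward models that do not favor smoothness. Smooth priors would be kinder to low frequencies. For $d<\ln H$, we do not determine the price when randomization is forbidden. Our extremal environments are stochastic, and for deterministic ones we only show that the worst-case constant lies between $1/4$ and $2/(2+\pi)$. Finally, we do not address learning from samples.

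## 2 Preliminaries: Gain, Efficiency, and Price

### 2.1 Setup and Notation

An *environment* is a reward-free Markov decision process with finite state and action spaces $S$ and $A$, $\#A\ge2$, together with a reference policy $\pi_0$ of full support. Let $P$ be the transition operator of $\pi_0$, acting on functions on $S\times A$. We assume that $P$ is irreducible and aperiodic, with stationary distribution $\rho$.

Inner products, norms, adjoints and projectors all refer to $L^2(\rho)$, and $\|Z\|_F^2=\operatorname{Tr}(Z^*Z)$. The operator $P$ is a contraction. The plain letter $\pi$ denotes the number $3.14\ldots$.

We index discount factors $\gamma\in[0,1)$ by their horizon $\tau=(1+\gamma)/(1-\gamma)\in[1,\infty)$, and likewise $\gamma'$ by $\tau'$. Put
$$\Delta_\tau=\mathrm{Id}-\gamma P,\qquad Df(s,a)=f(s,a)-\mathbb E_{a'\sim\pi_0(s)}f(s,a').$$
The advantage function of $\pi_0$ for a reward $r$ is $A_{r,\tau}=D\Delta_\tau^{-1}r$. The advantage kernel of [Oll25a], written as a self-adjoint operator, is
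$$K_\tau=(D\Delta_\tau^{-1})^*(D\Delta_\tau^{-1}).$$

### 2.2 The Performance of a Set of Features

Let $\Pi$ be the projector onto the span of $d$ linearly independent features. Given $r$ and $\tau$, regularized SFs at temperature $T$ apply the policy $\hat\pi\propto\pi_0\exp(\Delta_\tau^{-1}\Pi r/T)$. Thus the successor features are always computed with the true discount factor. Only the base features are shared between horizons.

Let $G^{\hat\pi}_r$ be the discounted return from a stationary start, with a penalty $T\,\mathrm{KL}(\hat\pi(s)\|\pi_0(s))$ at each step. For white noise rewards and for random goal-reaching rewards, [Oll25a, Theorem 8] gives
$$\mathbb E_r\big[G^{\hat\pi}_r-G^{\pi_0}_r\big]=\frac{c}{T(1-\gamma)}\operatorname{Tr}(\Pi K_\tau)+O(1/T^2),$$
where $c>0$ is a numerical constant. Accordingly, we call $g_\tau(\Pi)=\operatorname{Tr}(\Pi K_\tau)$ the *gain* of the features.

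If the features are drawn at random at train time, their expected gain is $g_\tau(X)$ with $X=\mathbb E\,\Pi$. The possible values of $X$ form the convex hull of the rank-$d$ projectors,
$$\mathcal F_d=\{X=X^*:\ 0\le X\le \mathrm{Id},\ \operatorname{Tr}X=d\}.$$

For real $m\ge0$, let $g^\star_\tau(m)$ be the maximum of $g_\tau(X)$ over $0\le X\le\mathrm{Id}$ with $\operatorname{Tr}X\le m$. At integers, this is the sum of the $m$ largest eigenvalues of $K_\tau$. It is linear in between, nondecreasing, and concave.

**Definition 1 (Efficiency and price).** *Fix $1\le d\le\#S\times\#A$. The efficiency of $X$ at horizon $\tau$, and the price of an unknown horizon in $[1,H]$, are*
$$e_\tau(X)=\frac{g_\tau(X)}{g^\star_\tau(d)},\qquad \mathrm{Price}_d(H)=\Big(\max_{X\in\mathcal F_d}\ \min_{1\le\tau\le H}e_\tau(X)\Big)^{-1}.$$

Lower bounds on the price therefore apply to both random and non-random features.

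## 3 Features Tuned to the Wrong Horizon

We first bound the cost of a wrong guess.

**Theorem 2 (Transfer between horizons).** *Let $\Pi$ be the projector onto $m\le d$ top eigenfunctions of $K_\tau$. In any environment and for any $\tau'$,*
$$e_{\tau'}(\Pi)\ge\frac md\,\min\Big(\frac\tau{\tau'},\frac{\tau'}\tau\Big)^2.$$
*For $m=d$ and any fixed ratio $\tau/\tau'$, no larger bound holds for all environments and all $\tau$.*

This already gives a simple recipe. Let $H>1$, $N=\lceil\log_4H\rceil$ and $d\ge N$. Take the top $\lfloor d/N\rfloor$ eigenfunctions at each of the $N$ horizons $2,8,32,\ldots$. Their span has efficiency at least $1/(8N)$ on all of $[1,H]$.

Some loss is unavoidable, even in familiar environments. Call an environment a *maze* if it is deterministic and its state transition operator $P_S$ under $\pi_0$ is reversible. Grid worlds with walls and uniformly random moves are examples. If $v$ is a nonconstant eigenfunction of $P_S$ with eigenvalue $\mu$, its integrated autocorrelation time is $t_\mu=(1+\mu)/(1-\mu)$.

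**Theorem 3 (Optimal features in a maze).** *Consider a maze, let $0<\gamma<1$, and write $s'$ for the state that follows $(s,a)$. Each nonconstant element $v$ of an orthonormal eigenbasis of $P_S$, with eigenvalue $\mu$, gives an eigenfunction*
$$(\gamma-\mu)\,v(s)+(1-\gamma\mu)\,v(s')$$
*of $K_\tau$, with eigenvalue*
$$1+\frac{\gamma^2(1-\mu^2)}{(1-\gamma\mu)^2}=1+\frac{\gamma^2}{1-\gamma^2}\cdot\frac{4\tau t_\mu}{(\tau+t_\mu)^2}.$$
*All remaining eigenvalues of $K_\tau$ are $0$ or $1$.*

So the best modes are those with $t_\mu$ closest to $\tau$ on a logarithmic scale. For a faster mode, the effect of an action dies out early. For a slower mode, the agent cannot change its reward much within the horizon. The slowest modes are optimal only once the horizon is comparable to their autocorrelation time, or longer.

**Corollary 4 (Large tori).** *Take the torus $(\mathbb Z/n\mathbb Z)^k$ with $n$ odd and uniformly random nearest-neighbor moves. Fix $k$ and $d$, and let $n\to\infty$.*

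1. *The optimal gain at horizon $\tau$ tends to $d/(1-\gamma^2)$. The efficiency at $\tau'$ of the optimal features for $\tau$ tends to $4\tau\tau'/(\tau+\tau')^2$.*
2. *The Laplacian eigenfunctions [MM07, WTN19], namely the top $d$ nonconstant eigenfunctions of $P+P^*$, are the optimal features for $\gamma=1$. For every fixed $\gamma<1$ their gain tends to $0$, whereas a uniformly random $d$-dimensional subspace has expected gain at least $d/2$.*
3. *For large $H$, $\ \liminf_n\mathrm{Price}_d(H)\ge\frac14\ln H-O(\ln\ln H)$.*

In particular, the limits of a long horizon and of a large environment do not commute.

## 4 The Price of an Unknown Horizon is Logarithmic

On a large torus, any single training horizon loses a factor at least $\sqrt H/4$ somewhere in $[1,H]$. A random training horizon does much better, in every environment.

**Theorem 5 (Worst-case price).** *For every environment, every $d$ and every $H\ge1$,*
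$$\mathrm{Price}_d(H)\le\min\Big(1+\frac12\ln H,\ \ 7+\frac{2}{2+\pi}\ln H\Big).$$
*This bound is achieved by drawing a horizon from a suitable distribution on $[1,H]$ and using optimal features for that horizon.*

*Conversely, for every $d$ and every large $H$, there is an environment with two actions in which*
$$\mathrm{Price}_d(H)\ge\frac{2}{2+\pi}\ln H-O(\ln\ln H).$$
*The implied constant is absolute.*

For instance, covering all discount factors from $0$ to $0.999$ never costs more than a factor $5$, whatever the size of the environment.

The extremal environments consist of long cycles of many lengths, in which an action influences the phase at which a cycle is entered. Oscillating modes are useful over a narrower range of horizons than the diffusive modes of a torus. This is why the constant exceeds $1/4$.

With a moderate number of features, randomization can be removed.

**Proposition 6 (Non-random features).** *Let $H$ be large and $d\ge\ln H$. In every environment, some rank-$d$ projector $\Pi$ satisfies*
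$$\min_{1\le\tau\le H}e_\tau(\Pi)\ge\frac{1-O((\ln H)^{-1/6})}{\mathrm{Price}_d(H)},$$
*with an absolute implied constant.*

## 5 The Price in a Given Environment

Not every environment pays a logarithmic price. To see which do, consider
$$\sigma(\tau)=(1+\gamma)\sqrt{g^\star_\tau(d)}.$$
This function is continuous and positive. We show below that $\sigma(\tau)$ is nondecreasing and $\sigma(\tau)/\tau$ is nonincreasing. On a range where either one is nearly constant, a single set of features is nearly optimal. New features are needed only when both have changed.

**Definition 7 (Characteristic horizons).** *Set $\tau_1=1$. Let $\tau_{k+1}$ be the least $\tau\in(\tau_k,H]$ such that*
$$\sigma(\tau)\ge2\sigma(\tau_k)\qquad\text{and}\qquad\frac{\sigma(\tau)}\tau\le\frac12\,\frac{\sigma(\tau_k)}{\tau_k},$$
*and stop when there is none. This defines the characteristic horizons $\tau_1,\ldots,\tau_N$. Put*
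$$\mathrm{Split}_d(H)=\max_{\substack{m_1,\ldots,m_N\ge0\\ m_1+\cdots+m_N=d}}\ \min_k\ \frac{g^\star_{\tau_k}(m_k)}{g^\star_{\tau_k}(d)}.$$

This way of discretizing a quasi-concave function comes from interpolation theory [Jan81]. Since $\tau_{k+1}\ge4\tau_k$, we have $N\le1+\log_4H$.

The quantity $\mathrm{Split}$ is the efficiency obtained by giving $m_k$ features to horizon $\tau_k$, and ignoring their use at the other characteristic horizons. It depends only on eigenvalues. One might hope to do much better by finding features that serve many characteristic horizons at once. This is never possible.

**Theorem 8 (Splitting the features is optimal up to a constant).** *For every environment, every $d$ and every $H$,*
$$\frac18\,\mathrm{Split}_d(H)\le\frac1{\mathrm{Price}_d(H)}\le620\,\mathrm{Split}_d(H).$$

For $d=1$ we have $\mathrm{Split}=1/N$, so the price is the number of characteristic horizons, up to constants. The same holds for any $d$ if the top $d$ eigenvalues are comparable at each $\tau_k$. In general the price is at most $8N$, and it can be much smaller when a few eigenvalues carry most of the gain.

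## 6 Proofs

It is convenient to rescale the advantage operator as $C_\tau=(1+\gamma)D\Delta_\tau^{-1}$. Then
$$e_\tau(X)=\|C_\tau X^{1/2}\|_F^2\,/\,\sigma(\tau)^2 .$$

### 6.1 Transfer Between Horizons

The following lemma attaches a time scale $\vartheta$ to any set of top eigenfunctions.

**Lemma 9.** *Let $\Pi$ be the projector onto $m\ge1$ top eigenfunctions of $K_\tau$. There is $\vartheta\in(0,\infty)$ such that, for all $\tau'$,*
$$\frac{\|C_{\tau'}\Pi\|_F}{\|C_\tau\Pi\|_F}\ \ge\ \frac{\tau'}{\tau}\cdot\frac{\vartheta^2+\tau\tau'}{\vartheta^2+\tau'^2}\ \ge\ \min\Big(1,\frac{\tau'}\tau\Big).\tag{1}$$
*Consequently, $\sigma(\tau)$ is nondecreasing and $\sigma(\tau)/\tau$ is nonincreasing.*

*Proof.* Let $\varphi_i$ be the orthonormal eigenfunctions, with $C_\tau^*C_\tau\varphi_i=a_i\varphi_i$. Then $\sum a_i=\|C_\tau\Pi\|_F^2>0$. The sequence $\langle\varphi_i,P^t\varphi_i\rangle$ is the autocorrelation sequence of $\varphi_i$ along a stationary trajectory. By Herglotz's theorem, there is a probability measure $\nu$ on $[0,\pi]$ with
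$$\sum_ia_i\langle\varphi_i,P^t\varphi_i\rangle=\|C_\tau\Pi\|_F^2\int\cos(t\theta)\,\nu(d\theta),\qquad t\ge0.$$
Since $C_\tau$ vanishes on constants, the $\varphi_i$ with $a_i>0$ are centered. So the left side tends to $0$ as $t\to\infty$, and $\nu$ is not a Dirac mass at $0$ or at $\pi$.

We have $C_{\tau'}=C_\tau f(P)$, where
$$f(z)=\frac{1+\gamma'}{1+\gamma}\cdot\frac{1-\gamma z}{1-\gamma'z}=\frac{(1+z)/\tau+1-z}{(1+z)/\tau'+1-z}.$$
The Taylor coefficients of $f$ are real and summable. By Cauchy–Schwarz,
$$\|C_\tau\Pi\|_F\,\|C_{\tau'}\Pi\|_F\ge\sum_ia_i\langle\varphi_i,f(P)\varphi_i\rangle=\|C_\tau\Pi\|_F^2\int\operatorname{Re}f(e^{i\theta})\,\nu(d\theta).$$
Put $\kappa=\tau/\tau'$ and
$$b(\theta)=\frac{\cos^2(\theta/2)}{\cos^2(\theta/2)+\tau^2\sin^2(\theta/2)}.$$
Then $\operatorname{Re}f(e^{i\theta})=F(b(\theta))$, where
$$F(b)=\frac{1-b+\kappa b}{1-b+\kappa^2b}=\frac1{\kappa+1}+\frac{\kappa}{\kappa+1}\cdot\frac1{1+(\kappa^2-1)b}.$$
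The function $F$ is convex on $[0,1]$, so the integral is at least $F(\beta)$ with $\beta=\int b\,d\nu$. The number $\beta$ lies in $(0,1)$ and does not depend on $\tau'$. Writing $\beta=\vartheta^2/(\vartheta^2+\tau^2)$ gives the first inequality in (1). The second holds because $F$ is monotone, with $F(0)=1$ and $F(1)=1/\kappa$.

Taking $m=d$ yields $\sigma(\tau')\ge\sigma(\tau)\min(1,\tau'/\tau)$ for all $\tau,\tau'$, which is the last claim. ∎

Our extremal examples are *clock environments*. Such an environment has two actions $a=\pm1$, a uniform policy $\pi_0$, and finitely many blocks. Block $j$ consists of a hub $h_j$ and a cycle $\mathbb Z/\ell_j\mathbb Z$ with $\ell_j\ge3$. It has a frequency $\omega_j=2\pi/\ell_j$ and an exit rate $\varepsilon_j\in(0,1)$. The transitions are as follows.

- From $h_j$, action $a$ leads to position $x$ of the cycle with probability $(1+a\cos\omega_jx)/\ell_j$.
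- From position $x$, either action leads to $x+1$ with probability $1-\varepsilon_j$, and to a uniformly random hub otherwise.

The chain is irreducible. It is aperiodic because a hub can be revisited in two or three steps. All hubs have the same stationary mass $p$, and cycle $j$ has mass $p/\varepsilon_j$, spread uniformly.

**Lemma 10.** *In a clock environment, let $c_j$ and $s_j$ be the functions $\cos\omega_jx$ and $\sin\omega_jx$ on cycle $j$, extended by zero and normalized in $L^2(\rho)$. They form an orthonormal family. Put*
$$z_j=\langle r,c_j\rangle-i\langle r,s_j\rangle,\qquad\zeta_j=1-\gamma(1-\varepsilon_j)e^{i\omega_j}.$$
*Then $A_{r,\tau}=Dr+R_\tau r$, where $R_\tau$ acts block by block and*
$$\|R_\tau r\|^2=\sum_j\frac{\gamma^2\varepsilon_j}2\Big(\operatorname{Re}\frac{z_j}{\zeta_j}\Big)^2.\tag{2}$$

*Proof.* Let $V$ be the value function and $\bar r$ the average of $r$ over actions. On cycle $j$,
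$$V(x)=\bar r(x)+\gamma(1-\varepsilon_j)V(x+1)+\text{const}.$$
Write $\hat V=\ell_j^{-1}\sum_xe^{-i\omega_jx}V(x)$, and define $\hat r$ from $\bar r$ in the same way. Then $\hat V=\hat r/\zeta_j$. Before normalization, the cosine and sine are orthogonal with squared norm $p/(2\varepsilon_j)$, so $\hat r=\sqrt{\varepsilon_j/(2p)}\,z_j$.

On the cycles, actions do not affect transitions, so the advantage is $Dr$. At $(h_j,a)$ it is $Dr+a\gamma\operatorname{Re}\hat V$. Squaring the last term and weighting it by $p$ gives (2). ∎

**Proof of Theorem 2.** By concavity of $g_\tau^\star$, we have $\|C_\tau\Pi\|_F^2\ge\frac md\sigma(\tau)^2$. The bound follows from (1) and from $\sigma(\tau)\ge\sigma(\tau')\min(1,\tau/\tau')$.

For sharpness, fix $\kappa=\tau/\tau'\ne1$ and $\alpha>0$, and let $\delta=1-\gamma\to0$. Then $1-\gamma'\sim\kappa\delta$. Take a clock environment with $d$ blocks of each of two types:
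$$\ell=\lceil2\pi\delta^{-1/2}\rceil,\ \ \varepsilon=\delta^{3/4};\qquad\qquad\ell=\lceil\delta^{-2}\rceil,\ \ \varepsilon=\alpha\delta^{7/4}.$$
By Lemma 10, the kernel is block diagonal, and its top eigenvalue on a block is $(\gamma\sqrt{\varepsilon/2}/|\zeta|+O(1))^2$. For the first type, $|\zeta|\sim\delta^{1/2}$ at both horizons. For the second, $|\zeta|\sim\delta$ at $\tau$ and $|\zeta|\sim\kappa\delta$ at $\tau'$. In units of $\delta^{-1/4}/2$, the top eigenvalues of the two types thus tend to $(1,\alpha)$ at $\tau$ and to $(1,\alpha/\kappa^2)$ at $\tau'$.

If $\kappa<1$, take $\alpha<1$. The optimal features for $\tau$ are then supported on the first type, and their efficiency at $\tau'$ is at most $\kappa^2/\alpha+o(1)$. If $\kappa>1$, take $\alpha>1$. They are then supported on the second type, with efficiency at most $\alpha/\kappa^2+o(1)$. Finally, let $\alpha\to1$. ∎

### 6.2 Mazes

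**Proof of Theorem 3.** For each nonconstant $v$ in the basis we have $|\mu|<1$. Put
$$x_v(s,a)=v(s),\qquad y_v(s,a)=\frac{v(s')-\mu v(s)}{\sqrt{1-\mu^2}}.$$
Since $\mathbb E[v(s')\mid s]=\mu v(s)$, and $s'$ has the same law as $s$, all these functions together form an orthonormal family. They satisfy
$$Px_v=\mu x_v+\sqrt{1-\mu^2}\,y_v,\qquad Py_v=0,\qquad Dx_v=0,\qquad Dy_v=y_v.$$
Therefore
$$D\Delta_\tau^{-1}(\alpha x_v+\beta y_v)=\Big(\frac{\gamma\sqrt{1-\mu^2}}{1-\gamma\mu}\,\alpha+\beta\Big)y_v.\tag{3}$$

Constants have zero advantage. If $r$ is orthogonal to the constants and to all $x_v$ and $y_v$, then it is orthogonal to every function of the state. In that case $Dr=r$, $Pr=0$ and $A_{r,\tau}=r$.

Hence $K_\tau$ is block diagonal for this orthogonal decomposition. By (3), it has rank one on the plane of $x_v$ and $y_v$, with the stated eigenvalue. The eigenfunction is $\gamma\sqrt{1-\mu^2}\,x_v+(1-\gamma\mu)y_v$, which is proportional to the stated one. ∎

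**Proof of Corollary 4.** The eigenvalues of $P_S$ include all the numbers $\cos(2\pi j/n)$. So every $\gamma\in[0,1]$ is within $O(d/n)$ of the eigenvalues of $d$ nonconstant modes. By Theorem 3, $g_\tau^\star(d)\to d/(1-\gamma^2)$, uniformly for $\tau\le H$.

For $\gamma>0$, the selected modes have $\mu\to\gamma$, and the normalized features have coordinates $(\alpha,\beta)\to(\gamma,\sqrt{1-\gamma^2})$. By (3), the gain of each at $\tau'$ tends to $(1-\gamma^2)/(1-\gamma\gamma')^2$. This also holds for $\gamma=0$, where the optimal features lie in the range of $D$. Multiplying by $1-\gamma'^2$ gives the first claim.

On the plane of $x_v$ and $y_v$, the operator $P+P^*$ has eigenvalues $\mu\pm1$. It vanishes on the orthogonal complement of these planes and the constants. The eigenvalue $\mu+1$ belongs to $v(s)+v(s')$, whose normalized coordinates are $(\sqrt{(1+\mu)/2},\sqrt{(1-\mu)/2})$.

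Formula (3) remains valid at $\gamma=1$. There it shows that the same function is an eigenfunction of the advantage kernel, with eigenvalue $2/(1-\mu)$. Both criteria therefore select the largest $\mu$. For fixed $\gamma<1$, formula (3) gives the gain
$$\frac{(1-\mu)(1+\gamma)^2}{2(1-\gamma\mu)^2},$$
which tends to $0$ as $\mu\to1$.

A random subspace has expected gain $d\operatorname{Tr}K_\tau/(\#S\,\#A)$. This is at least $d/2$, because $A_{r,\tau}=r$ on the range of $D$, which has dimension $\#S(\#A-1)$.

For the last claim, put $\eta=1/\ln H$. We have $\int_0^1\frac{1-\mu^2}{(1-\gamma\mu)^2}\,d\gamma=1+\mu\le2$, and the block decomposition does not depend on $\gamma$. Hence $\int_{1-\eta}^1\|A_{r,\tau}\|^2d\gamma\le2+\eta$ for every unit $r$. Since $d\ln\tau=2\,d\gamma/(1-\gamma^2)$, uniformly over $X\in\mathcal F_d$,
$$\int_{2/\eta}^He_\tau(X)\,d\ln\tau\le4+2\eta+o(1).$$
The range of integration has length $\ln H-O(\ln\ln H)$ in the variable $\ln\tau$, and the claim follows. ∎

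### 6.3 The Worst-Case Price

Lemma 9 compares one set of features at two horizons. Efficiency also involves the function $\sigma$, which depends on the environment. This dependence cancels when we apply the lemma in both directions and multiply.

**Lemma 11.** *Let $\Pi,\Pi'$ be optimal rank-$d$ projectors for $\tau,\tau'\in[1,H]$, with time scales $\vartheta,\vartheta'$ from Lemma 9. Put*
$$x=\ln(\tau'/\tau),\qquad y=\ln(\vartheta'/\vartheta),\qquad\Omega=\sqrt{e_{\tau'}(\Pi)\,e_\tau(\Pi')}.$$
*Then $\Omega\ge e^{-|x|}$, and*
$$\Omega\ge\frac12\operatorname{sech}x+\frac12\operatorname{sech}^2\frac{x+y}2.\tag{4}$$
*Moreover, $\Omega\ge1/2$ if $\vartheta,\vartheta'$ are both above $H$ or both below $1$.*

*Proof.* Multiplying two instances of (1) gives $\Omega\ge e^{-|x|}$, and also
$$\Omega\ge\frac{\vartheta^2+\tau\tau'}{\vartheta^2+\tau'^2}\cdot\frac{\vartheta'^2+\tau\tau'}{\vartheta'^2+\tau^2}=\frac{Z+\cosh y}{Z+\cosh(x+y)},\qquad Z=\cosh\ln\frac{\vartheta\vartheta'}{\tau\tau'}\ge1.\tag{5}$$
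For the equality, expand the numerator and denominator and divide both by $2\tau\tau'\vartheta\vartheta'$.

If $\cosh y\ge\cosh(x+y)$, then $\Omega\ge1$ and (4) holds. Otherwise the last fraction in (5) increases with $Z$, so
$$\Omega\ge\frac{\cosh y}{1+\cosh(x+y)}+\frac1{1+\cosh(x+y)}.$$
The second term equals $\frac12\operatorname{sech}^2\frac{x+y}2$. The first is at least $\frac12\operatorname{sech}x$, because
$$2\cosh x\cosh y=\cosh(x-y)+\cosh(x+y)\ge1+\cosh(x+y).$$

If $\vartheta,\vartheta'>H$, one of the two factors in (5) is at least $1$ and the other is at least $1/2$. The case $\vartheta,\vartheta'<1$ follows in the same way, since the bound in (5) is unchanged when all four variables are inverted. ∎

The next lemma is a standard energy estimate. Its first case is the computation of the magnitude of a segment [Lei13].

**Lemma 12.** *Let $w$ be a probability measure on $[0,U]$. For $\chi(x)=e^{-|x|}$, $\operatorname{sech}x$ and $\operatorname{sech}^2x$, the integral $\iint\chi(u-u')\,w(du)\,w(du')$ is at least*
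$$\frac2{U+2},\qquad\frac\pi{U+2\pi},\qquad\frac2{U+4},$$
*respectively.*

*Proof.* The three functions have positive Fourier transforms. So the bilinear form $[w,q]=\iint\chi(u-u')\,w(du)\,q(du')$ satisfies the Cauchy–Schwarz inequality.

The integrals $I=\int_{\mathbb R}\chi$ are $2$, $\pi$ and $2$. For $x\ge0$, the tails $\int_x^\infty\chi$ are $e^{-x}$, $\arcsin(\operatorname{sech}x)$ and $1-\tanh x$. Each tail is at most $\frac I2\chi(x)$, with equality in the first case.

Let $q$ be Lebesgue measure on $[0,U]$ plus a mass $I/2$ at each endpoint. By the tail bound, $\chi*q\ge I$ on $[0,U]$. Hence $[w,q]\ge I$ and $[w,w]\ge I^2/[q,q]$.

In the first case $\chi*q=2$ on $[0,U]$, so $[q,q]=2(U+2)$. In the other two cases, expanding $q$ gives $[q,q]\le IU+I^2+I^2$. ∎

**Proof of Theorem 5, upper bound.** Put $U=\ln H$. Take finitely many horizons $t_i\in[1,H]$, with optimal projectors $\Pi_i$ and time scales $\vartheta_i$. Let $E_{ij}=e_{t_j}(\Pi_i)$. For any probability vector $w$,
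$$\max_i\sum_jE_{ij}w_j\ \ge\ \sum_{i,j}w_iw_j\frac{E_{ij}+E_{ji}}2\ \ge\ \sum_{i,j}w_iw_j\sqrt{E_{ij}E_{ji}}\ =:\ \mathcal E.$$
By Lemmas 11 and 12, $\mathcal E\ge1/(1+U/2)$.

For the other bound, divide the indices into three classes, according to whether $\vartheta_i<1$, $1\le\vartheta_i\le H$ or $\vartheta_i>H$. Let $W_-,W_0,W_+$ be their masses under $w$. Drop from $\mathcal E$ the pairs that lie in different classes.

In the middle class, both $\ln t_i$ and $\frac12\ln(t_i\vartheta_i)$ belong to $[0,U]$. By (4) and Lemma 12, this class contributes at least
$$\frac{W_0^2}2\Big(\frac\pi{U+2\pi}+\frac2{U+4}\Big)\ge\frac{W_0^2}{\Lambda},\qquad\text{where }\Lambda=\frac{2(U+2\pi)}{2+\pi}.$$
Using the last claim of Lemma 11, and then Cauchy–Schwarz,
$$\mathcal E\ge\frac{W_0^2}\Lambda+\frac{W_-^2}2+\frac{W_+^2}2\ge\frac1{\Lambda+4}\ge\Big(7+\frac{2U}{2+\pi}\Big)^{-1}.$$

By the minimax theorem, some mixture of the $\Pi_i$ has the required efficiency at every $t_j$.

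It remains to pass to all horizons. The rank-$d$ projectors that are optimal for some $\tau\in[1,H]$ form a compact set, whose convex hull is therefore compact. The efficiency constraint at each $\tau$ defines a closed subset of this hull. We have shown that any finitely many of these subsets intersect. Hence they all intersect. ∎

**Proof of Theorem 5, lower bound.** Put $\eta=1/\ln H$ and $\delta_0=2/(H+1)$. We only test discount factors with $\delta=1-\gamma\in[\delta_0,\eta^3]$. Their horizons are at most $H$.

Take the clock environment with $d$ blocks for each integer length $\ell$ between $2\pi/\eta^3$ and $\lceil2\pi/\delta_0\rceil$, and with exit rates $\varepsilon_j=\eta\omega_j$. Uniformly in $j$ and $\delta$,
$$\zeta_j=\delta-i\omega_j+O(\varepsilon_j+\delta\omega_j+\omega_j^2)=(\delta-i\omega_j)(1+O(\eta)).\tag{6}$$

Given $\delta$, the $d$ blocks of length $\lceil2\pi/\delta\rceil$ have $\omega_j=\delta(1+O(\eta))$. In each of them, choose the unit combination of $c_j$ and $s_j$ for which $z_j/\zeta_j$ is real. These $d$ functions are orthonormal and are annihilated by $D$. By (2) and (6),
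$$g^\star_\tau(d)\ge(1-O(\eta))\,\frac{d\,\eta}{4\delta}.\tag{7}$$

Now let $r$ be any unit function. Then $\sum_j|z_j|^2\le1$, and
$$\|A_{r,\tau}\|^2\le(1+\eta)\|R_\tau r\|^2+1+1/\eta.$$
For $z=x+iy$ and $\omega>0$, direct integration gives
$$2\omega\int_0^\infty\Big(\operatorname{Re}\frac z{\delta-i\omega}\Big)^2d\delta=2\omega\int_0^\infty\frac{(x\delta-y\omega)^2}{(\delta^2+\omega^2)^2}\,d\delta=\frac\pi2|z|^2-2xy\le\Big(1+\frac\pi2\Big)|z|^2.$$
By (6), replacing $\delta-i\omega_j$ with $\zeta_j$ changes the squared real part by $O(\eta)|z_j|^2/(\delta^2+\omega_j^2)$. This contributes $O(\eta)|z_j|^2$ to the expression above. Summing over the blocks in (2), we obtain
$$\int_{\delta_0}^{\eta^3}\frac{4\delta}\eta\,\|A_{r,\tau}\|^2\,\frac{d\delta}\delta\le1+\frac\pi2+O(\eta).$$
Apply this to the eigenfunctions of any $X\in\mathcal F_d$, and use (7). This gives
$$\int_{\delta_0}^{\eta^3}e_\tau(X)\,\frac{d\delta}\delta\le1+\frac\pi2+O(\eta).$$
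The range has mass $\ln H-O(\ln\ln H)$ under $d\delta/\delta$. The minimum of $e_\tau(X)$ is at most its average, which proves the bound. ∎

### 6.4 Non-Random Features and Characteristic Horizons

By aperiodicity, $\mathrm{Id}+P$ is invertible. Put $L=(\mathrm{Id}-P)(\mathrm{Id}+P)^{-1}$. For $f=(\mathrm{Id}+P)u$, we have $\langle Lf,f\rangle=\|u\|^2-\|Pu\|^2\ge0$. So the resolvents $J_t=(\mathrm{Id}+tL)^{-1}$ exist for all $t\ge0$. We set $J_\infty=0$ by convention.

With $B=2D(\mathrm{Id}+P)^{-1}$, we have
$$C_\tau=\tau BJ_\tau,\qquad J_a-J_b=(b-a)LJ_aJ_b\quad(0\le a<b<\infty).\tag{8}$$
The first identity follows from $\Delta_\tau=\frac{1-\gamma}2(\mathrm{Id}+P)(\mathrm{Id}+\tau L)$.

The next inequality is classical for monotone operators [CP69].

**Lemma 13.** *For $0\le a<b\le\infty$ and any $f$,*
$$\|(J_a-J_b)f\|^2\le\|(\mathrm{Id}-J_b)f\|^2-\|(\mathrm{Id}-J_a)f\|^2\le\|f\|^2.$$

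*Proof.* Put $p=f-J_af$ and $q=f-J_bf$, so that $J_af-J_bf=q-p$. The first inequality is equivalent to $\langle p,q-p\rangle\ge0$.

If $a=0$, then $p=0$. If $b=\infty$, this inner product is $a\langle LJ_af,J_af\rangle\ge0$. Otherwise $L(q-p)=p/a-q/b$, and the inequality $\langle L(q-p),q-p\rangle\ge0$ rearranges to
$$(b-a)\langle p,q-p\rangle\ge a\|q-p\|^2\ge0.$$
It follows that $\|(\mathrm{Id}-J_t)f\|$ is nondecreasing on $[0,\infty]$, which gives the second inequality. ∎

We also use the following consequence of the definition of $g^\star_\tau$, applied to $ZZ^*$:
$$\|Z\|_{\mathrm{op}}\le1\ \text{ and }\ \|Z\|_F^2\le m\quad\Longrightarrow\quad\|C_\tau Z\|_F^2\le\sigma(\tau)^2\,\frac{g^\star_\tau(m)}{g^\star_\tau(d)}.\tag{9}$$

**Proof of Proposition 6.** We use [TSS+19, Theorem 1.8] in the following form. Let $d'$ be a positive integer. If some $0\le X\le\mathrm{Id}$ with $\operatorname{Tr}X\le d'$ satisfies $k$ given linear inequalities, then some such $X$ has rank at most $d'+\sqrt{2k}$.

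Put $U=\ln H$ and $h=U^{-2/3}$. Choose a grid of $k=O(U^{5/3})$ horizons in $[1,H]$, including both endpoints, whose logarithms are spaced by at most $h$. Let $d'=d-\lceil\sqrt{2k}\rceil$. Since $d\ge U$, we have $d'/d=1-O(U^{-1/6})$.

Multiply an optimizer in Definition 1 by $d'/d$. By the cited theorem, there is $0\le X\le\mathrm{Id}$ of rank at most $d$ with efficiency at least $(d'/d)/\mathrm{Price}_d(H)$ on the grid. Let $\Pi$ be a rank-$d$ projector whose range contains that of $X$. Then $\Pi\ge X$, so $\Pi$ satisfies the same bound.

For $\tau'\in[1,H]$, take a grid point $\tau\in[\tau',e^h\tau']$. By (8),
$$C_{\tau'}=C_\tau-(1-\tau'/\tau)\,C_\tau J_{\tau'}.$$
Lemma 13 gives $\|J_{\tau'}\|_{\mathrm{op}}\le1$, so $\|C_\tau J_{\tau'}\Pi\|_F\le\sigma(\tau)$ by (9). Since $\sigma(\tau')\le\sigma(\tau)$,
$$\sqrt{e_{\tau'}(\Pi)}\ge\sqrt{e_\tau(\Pi)}-h.$$
By Theorem 5, $h\sqrt{\mathrm{Price}_d(H)}=O(U^{-1/6})$, and the result follows. ∎

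**Proof of Theorem 8.** Write $c=\mathrm{Split}_d(H)$ and $\sigma_k=\sigma(\tau_k)$, and let $(m_k)$ be an optimal split. By concavity, $c\ge1/N>0$.

*The first inequality.* Let $a<b$ be consecutive points of $\{\tau_1,\ldots,\tau_N,H\}$. Then
$$\sigma(b)\le2\sigma(a)\qquad\text{or}\qquad\sigma(b)/b\ge\sigma(a)/(2a).$$
If $b$ is a characteristic horizon, this follows from its minimality and the continuity of $\sigma$. Otherwise it follows from the stopping rule. By the monotonicity in Lemma 9, each $\tau\in[a,b]$ therefore has a $t\in\{a,b\}$ with
$$\sigma(t)\min(1,\tau/t)\ge\sigma(\tau)/2.\tag{10}$$

Let $\xi$ be uniform on $[0,1)$, and put
$$n_k=\lfloor\xi+m_1+\cdots+m_k\rfloor-\lfloor\xi+m_1+\cdots+m_{k-1}\rfloor.$$
Then $\sum n_k=d$, $\ n_k\in\{\lfloor m_k\rfloor,\lceil m_k\rceil\}$ and $\mathbb E\,n_k=m_k$. Hence $\mathbb E\,g_{\tau_k}^\star(n_k)=g^\star_{\tau_k}(m_k)$.

With probability $1/2$, use a $d$-dimensional space containing the top $n_k$ eigenfunctions of $K_{\tau_k}$ for every $k$. Otherwise, use the optimal features for $H$. By (1) and (10), the efficiency is at least $c/8$ at every horizon.

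*The second inequality.* We may assume $c<1$. Each ratio $g_{\tau_k}^\star(m)/g_{\tau_k}^\star(d)$ is continuous in $m$, and strictly increasing until it reaches $1$. So all the ratios equal $c$ at the optimal split, since otherwise a small transfer of budget would improve it. In particular $m_k>0$, and by concavity,
$$g^\star_{\tau_k}(x)\le c\,(1+x/m_k)\,g^\star_{\tau_k}(d)\qquad\text{for all }x\ge0.\tag{11}$$

*Step 1: discard horizons with small budgets.* Call $k$ a *peak* if $m_j\le2^{|j-k|}m_k$ for all $j$. Given $j$, any $k$ that maximizes $2^{-|j-k|}m_k$ is a peak, by the triangle inequality. It also satisfies $m_j\le2^{-|j-k|}m_k$. Summing over $j$ shows that the peaks carry a total budget of at least $d/3$.

By Definition 7, $\min(1,\tau_k/\tau_j)\,\sigma_j\le2^{-|j-k|}\sigma_k$. So, for peaks $j,k$ and any $x\ge0$,
$$\min(1,\tau_k/\tau_j)^2\,\sigma_j^2\,(1+x/m_j)\le2^{-|j-k|}\,\sigma_k^2\,(1+x/m_k).\tag{12}$$
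Keep only the peaks, and renumber them $1,\ldots,n$ in increasing order. This can only decrease $|j-k|$, so (12) remains true. We now have $d/3\le\sum_km_k\le d$.

*Step 2: decompose across horizons.* Put $\tau_0=0$ and $\tau_{n+1}=\infty$, and abbreviate $J_{\tau_j}$ as $J_{(j)}$. Then, for each $k$,
$$\mathrm{Id}=\sum_{j=1}^k(J_{(j-1)}-J_{(j)})+\sum_{j=k}^n(J_{(j)}-J_{(j+1)}).$$
The resolvents commute, so (8) gives
$$C_{\tau_k}(J_{(j-1)}-J_{(j)})=\frac{1-\tau_{j-1}/\tau_j}{1-\tau_{j-1}/\tau_k}\;C_{\tau_j}(J_{(j-1)}-J_{(k)})\qquad(j\le k),$$
$$C_{\tau_k}(J_{(j)}-J_{(j+1)})=\frac{\tau_k}{\tau_j}\cdot\frac{\tau_{j+1}-\tau_j}{\tau_{j+1}-\tau_k}\;C_{\tau_j}(J_{(k)}-J_{(j+1)})\qquad(j\ge k).$$
For $j=n$, the last fraction is read as $1$. In both formulas, the scalar coefficient lies between $0$ and $\min(1,\tau_k/\tau_j)$.

*Step 3: count the budget.* Let $X\in\mathcal F_d$ have efficiency at least $e$ on $[1,H]$. Put $Y=X^{1/2}$ and
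$$w_l=\|(\mathrm{Id}-J_{(l+1)})Y\|_F^2-\|(\mathrm{Id}-J_{(l)})Y\|_F^2\qquad(0\le l\le n),$$
with $w_l=0$ for other $l$. By Lemma 13, the $w_l$ are nonnegative and sum to $d$. By the same lemma, for $a<b$, the operator $(J_{(a)}-J_{(b)})Y$ is a contraction whose squared Frobenius norm is at most $w_a+\cdots+w_{b-1}$.

For $i\ge0$, define
$$W^-_{k,i}=w_{k-i-1}+\cdots+w_{k-1},\qquad W^+_{k,i}=w_k+\cdots+w_{k+i}.$$
Expand $C_{\tau_k}Y$ by Step 2, and bound each term using (9), (11) and (12), with $i=|j-k|$. Since $\|C_{\tau_k}Y\|_F\ge\sqrt e\,\sigma_k$, we find
$$\sqrt{e\,m_k}\le\sqrt c\ \sum_{\pm}\sum_{i\ge0}2^{-i/2}\sqrt{m_k+W^\pm_{k,i}}.$$
For each sign and each $i$, we have $\sum_k(m_k+W^\pm_{k,i})\le(i+2)d$. Take the Euclidean norm over $k$ and use Minkowski's inequality:
$$\sqrt{ed/3}\le2\sqrt{cd}\,\sum_{i\ge0}2^{-i/2}\sqrt{i+2}.$$
By Cauchy–Schwarz, the square of the last sum is at most $(2+\sqrt2)^2(3+\sqrt2)<51.5$. Hence $e\le620\,c$. ∎
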